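# A Short Convergence Proof for a Cyclic Method for Split Variational Inequalities in Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Ali, Adam, and Ibrahim for a cyclic extragradient method. The domain space is smooth and 2-uniformly convex and, as in the original, the monotone map must be defined at the auxiliary iterates. The original theorem requires the target space to have smoothness constant $d_2<1$, which no nonzero space has. We make no use of this fact and prove the theorem for $d_2\le1$, which admits exactly the Hilbert spaces. For every $d_2>1$, an example shows that the conclusion can fail.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed, and convex. We call

1. $T:E\to E$ *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in E$;
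2. $f:C\to E^*$ *monotone* if $\langle x-y,fx-fy\rangle\ge0$ for all $x,y\in C$.

We write $F(T)$ for the fixed point set of $T$, and
$$\mathrm{VI}(C,f)=\{u\in C:\langle v-u,fu\rangle\ge0\text{ for all }v\in C\}.$$

Korpelevich [1] solved monotone Lipschitz variational inequalities in $\mathbb R^n$ by the extragradient method, and Byrne [2] treated the split feasibility problem by the CQ algorithm. Censor et al. [3] introduced split variational inequalities. Tian and Jiang [4] combined the two methods and obtained weak convergence in Hilbert spaces.

In 2020, Ali et al. [5] considered a bounded linear operator $A:E_1\to E_2$ between Banach spaces, a set $C\subset E_1$ as above, maps $T_1,\dots,T_m$ on $E_2$, and the solution set
$$\Gamma=\Big\{u\in \mathrm{VI}(C,f):Au\in\bigcap_{i=1}^mF(T_i)\Big\}.$$
Let $[n]\in\{1,\dots,m\}$ be congruent to $n$ modulo $m$. In the notation of Section 2, their scheme is
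$$
\begin{cases}
x_1\in C_1=C,\\
y_n=J^{-1}\big(Jx_n-\gamma A^*J_2(I-T_{[n]})Ax_n\big),\\
t_n=\Pi_CJ^{-1}(Jy_n-\lambda fy_n),\\
z_n=\Pi_CJ^{-1}(Jy_n-\lambda ft_n),\\
C_{n+1}=\{v\in C_n:\phi(v,z_n)\le\phi(v,y_n)\le\phi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1.
\end{cases}\tag{1}
$$
The last two lines are the shrinking projection method of Takahashi et al. [6]. The main result of [5] is the following.

**Theorem 1** (see [5, Theorem 2]). *Suppose that $E_1$ is uniformly smooth and 2-uniformly convex, and that $E_2$ is 2-uniformly smooth with smoothness constant $d_2\in(0,1)$. Suppose that $f:C\to E_1^*$ is monotone and $k$-Lipschitz, $A\ne0$, the $T_i$ are nonexpansive, and $\Gamma\neq\emptyset$. Let $\alpha$ be a convexity constant of $E_1$ and $d_2^*$ a smoothness constant of $E_1^*$. If*
$$0<\gamma<\frac1{d_2^*\|A\|^2},\qquad 0<\lambda<\frac\alpha k,\tag{2}$$
*then the sequence $\{x_n\}$ generated by (1) converges strongly to a point of $\Gamma$.*

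**Remark 1.** Two features of this statement need attention.

(i) Every smoothness constant of a nonzero space is at least $1$ (see Remark 2), so Theorem 1 as printed is vacuous. Chidume [7] raised a similar objection to another theorem on split problems. We allow $d_2\le1$, which contains the printed range and gives the theorem content.

(ii) The scheme evaluates $f$ at $y_n$, which need not lie in $C$. Thus [5] tacitly assumes that $f$ is defined, with the same Lipschitz bound, at these points. We make this assumption explicit. Corollary 1 shows that one extra projection removes it.

The only earlier proof of Theorem 1 that we know is the one in [5]. It has five steps and rests on five quoted lemmas, including Rockafellar's maximality theorem and a lemma of Kamimura and Takahashi. It also invokes demiclosedness and the uniform continuity of $J$.

The proof below uses one lemma, proved in a few lines, and basic properties of the duality map. Two choices shorten it. First, we keep the extragradient estimate for every test point of $C$. At a solution it is the descent inequality, and in the limit it is the variational inequality itself. Second, we find the limit of $\{x_n\}$ before studying any residual, so that all remaining limits follow from continuity.

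The ingredients are known, and the simplification lies in their arrangement. Lemma 1 is a form of Alber's inequality [8] and of the three-point inequality of Chen and Teboulle [9]. Applying it twice is Nemirovski's mirror-prox argument [10]; see also Dang and Lan [11, Lemmas 3.5 and 4.2]. Estimate (7) condenses a computation in [5]. The Cauchy argument is standard for shrinking projections and is also used in [5]. The idea of testing the sets $C_n$ at the limit point is taken from Kimura and Takahashi [12], though we do not need their use of Mosco convergence.

## 2. Preliminaries

Let $E$ be a smooth real Banach space. Its duality map $J$ assigns to $x$ the unique $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2$ and $\|Jx\|=\|x\|$. We use two textbook facts [13].

1. The Gâteaux derivative of $\|\cdot\|^2$ is $2J$.
2. If $E$ is also reflexive and strictly convex (for example, 2-uniformly convex), then $J$ is bijective and $J^{-1}$ is the duality map of $E^*$.

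Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge0.$$
This function is continuous in each variable. For the second variable, let $w_n\to w$. Any weak\* cluster point $\xi$ of the bounded sequence $\{Jw_n\}$ satisfies $\|\xi\|\le\|w\|$ and $\langle w,\xi\rangle=\|w\|^2$. Hence $\xi=Jw$, and $Jw_n\to Jw$ weak\*.

**Definition 1.** A number $d>0$ is a *smoothness constant* of $E$ if
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+d\|y\|^2\quad\text{for all }x,y\in E.\tag{3}$$
A number $\alpha>0$ is a *convexity constant* of $E$ if
$$\alpha\|x-y\|^2\le\phi(x,y)\quad\text{for all }x,y\in E.\tag{4}$$

These inequalities define the constants $d_2$, $d_2^*$, and $\alpha$ in Theorem 1, so they are part of its hypotheses.

**Definition 2.** Let $E$ be smooth, reflexive, and strictly convex, and let $K\subset E$ be nonempty, closed, and convex. The *generalized projection* $\Pi_Kx$ is the minimizer of $\phi(\cdot,x)$ over $K$. It exists and is unique because this function is continuous, coercive, and strictly convex.

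**Lemma 1.** *Let $E$ and $K$ be as in Definition 2, let $y\in E$ and $\xi\in E^*$, and put $w=\Pi_KJ^{-1}(Jy-\xi)$. Then*
$$\phi(v,w)+\phi(w,y)\le\phi(v,y)+2\langle v-w,\xi\rangle\quad\text{for all }v\in K.\tag{5}$$

*Proof.* The function $h(v)=\phi(v,y)+2\langle v,\xi\rangle$ differs from $\phi(v,J^{-1}(Jy-\xi))$ by a constant, so $w$ minimizes $h$ over $K$. Expanding the definitions gives
$$h(v)-h(w)-\phi(v,w)=2\langle v-w,Jw-Jy+\xi\rangle.$$
The right side is the derivative of $h$ at $w$ in the direction $v-w$, and so is nonnegative. This is (5). $\square$

## 3. Main Results

From now on, $J$, $\phi$, and $\Pi$ refer to $E_1$, and $J_2$ is the duality map of $E_2$. Theorem 1 is contained in the case $D=C$ of the following result.

**Theorem 2.** *Let $E_1$ be a smooth, 2-uniformly convex real Banach space with convexity constant $\alpha$, and let $d_2^*$ be a smoothness constant of $E_1^*$. Let $E_2$ be a smooth real Banach space with smoothness constant $d_2\le1$. Let $C\subset D\subset E_1$, with $C$ nonempty, closed, and convex, and let $f:D\to E_1^*$ be $k$-Lipschitz on $D$ and monotone on $C$. Let $A:E_1\to E_2$ be bounded, linear, and nonzero, and let $T_1,\dots,T_m:E_2\to E_2$ be nonexpansive.*

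*Assume that $\Gamma\ne\emptyset$, that (2) holds, and that each $y_n$ produced by (1) lies in $D$, as is automatic when $D=E_1$. Then (1) is well defined and $\{x_n\}$ converges strongly to a point of $\Gamma$.*

*Proof.* Fix $u\in\Gamma$ and put
$$r_n=(I-T_{[n]})Ax_n,\qquad \delta=\gamma(1-d_2^*\gamma\|A\|^2)>0,\qquad\beta=\alpha-\lambda k>0.$$

**Step 1.** *Estimates for one iteration.*

We omit the index $n$. Let $b=T_{[n]}Ax-Au$. Then $r+b=Ax-Au$, and $\|b\|\le\|r+b\|$ by nonexpansiveness. Hence (3) in $E_2$ gives
$$\|r+b\|^2\le\|r\|^2+2\langle b,J_2r\rangle+\|r+b\|^2.$$
Cancelling $\|r+b\|^2$ and adding $\|r\|^2$ to both sides, we get
$$\|r\|^2\le2\langle Ax-Au,J_2r\rangle.\tag{6}$$
Now apply (3) in $E_1^*$ to $\|y\|^2=\|Jx-\gamma A^*J_2r\|^2$, and then use (6):
$$
\begin{aligned}
\phi(u,y)&\le\phi(u,x)-2\gamma\langle Ax-Au,J_2r\rangle+d_2^*\gamma^2\|A\|^2\|r\|^2\\
&\le\phi(u,x)-\delta\|r\|^2.
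\end{aligned}\tag{7}
$$

Next, let $v\in C$. Lemma 1, applied to $z$ and to $t$, gives
$$
\begin{aligned}
\phi(v,z)+\phi(z,y)&\le\phi(v,y)+2\lambda\langle v-z,ft\rangle,\\
\phi(z,t)+\phi(t,y)&\le\phi(z,y)+2\lambda\langle z-t,fy\rangle.
\end{aligned}
$$
Their sum is
$$\phi(v,z)+\phi(z,t)+\phi(t,y)\le\phi(v,y)+2\lambda\langle v-t,ft\rangle+2\lambda\langle z-t,fy-ft\rangle.$$
The last term is at most $\lambda k(\|z-t\|^2+\|t-y\|^2)$. By (4), therefore,
$$\phi(v,z_n)+\beta\|t_n-y_n\|^2\le\phi(v,y_n)+2\lambda\langle v-t_n,ft_n\rangle\quad\text{for all }v\in C.\tag{8}$$
For $v=u$, monotonicity gives $\langle u-t_n,ft_n\rangle\le\langle u-t_n,fu\rangle\le0$. Together with (7), this yields
$$\phi(u,z_n)+\beta\|t_n-y_n\|^2\le\phi(u,y_n)\le\phi(u,x_n)-\delta\|r_n\|^2.\tag{9}$$

**Step 2.** *The sequences $\{x_n\}$, $\{y_n\}$, and $\{z_n\}$ have a common limit.*

The inequalities defining $C_{n+1}$ are affine in $v$, since $\|v\|^2$ cancels, and $u$ satisfies them by (9). By induction, each $C_n$ is closed and convex and contains $u$. So (1) is well defined, and $x_n=\Pi_{C_n}x_1$ for all $n\ge1$.

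For $j\ge n$ we have $x_j\in C_n$, so (4) and Lemma 1 with $\xi=0$ give
$$\alpha\|x_j-x_n\|^2\le\phi(x_j,x_1)-\phi(x_n,x_1).$$
Thus $\phi(x_n,x_1)$ is nondecreasing. It is bounded by $\phi(u,x_1)$, so it converges, and $\{x_n\}$ is Cauchy. The limit $p$ of $\{x_n\}$ lies in every $C_n$. Therefore
$$\phi(p,z_n)\le\phi(p,y_n)\le\phi(p,x_n)\to\phi(p,p)=0,$$
and $y_n,z_n\to p$ by (4).

**Step 3.** *The limit belongs to $\Gamma$.*

By (9) and the continuity of $\phi(u,\cdot)$,
$$\beta\|t_n-y_n\|^2+\delta\|r_n\|^2\le\phi(u,x_n)-\phi(u,z_n)\to0.$$
Hence $t_n\to p$ and $r_n\to0$. Passing to the limit along the indices with $[n]=i$ gives $\|Ap-T_iAp\|=0$ for each $i$. Passing to the limit in (8) gives $0\le2\lambda\langle v-p,fp\rangle$ for every $v\in C$. Thus $p\in\Gamma$. $\square$

**Corollary 1.** *Replace the second line of (1) by*
$$y_n=\Pi_CJ^{-1}\big(Jx_n-\gamma A^*J_2(I-T_{[n]})Ax_n\big).$$
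*Then Theorem 2 holds with $D=C$ and with no assumption on the points $y_n$.*

*Proof.* Now $y_n\in C$. Lemma 1 with $\xi=0$ gives $\phi(u,\Pi_Cy)\le\phi(u,y)$, so (7) remains true. The formula for $y_n$ is used nowhere else. $\square$

**Corollary 2.** *In Theorem 2 and Corollary 1, the hypotheses on $E_2$ and the $T_i$ may be replaced by the following: $E_2$ is smooth, each function $w\mapsto\|w-T_iw\|$ is continuous, and*
$$\|w-T_iw\|^2\le2\langle w-w_0,J_2(w-T_iw)\rangle\quad\text{for all }w\in E_2,\ w_0\in F(T_i).\tag{10}$$

*Proof.* The replaced hypotheses were used only to obtain (6), which follows from (10), and to take the limit of $\|r_n\|$ along $[n]=i$. $\square$

Condition (10) is Takahashi's demimetric condition [14] with parameter $0$.

**Remark 2.** Taking $x=0$ in (3) shows that $d\ge1$ whenever $E\ne\{0\}$. If $d=1$, adding (3) for $y$ and $-y$ gives
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2.$$
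Substituting $(x+y)/2$ and $(x-y)/2$ for $x$ and $y$ gives the reverse inequality, so $E$ is a Hilbert space. Conversely, (3) holds with $d=1$ in every Hilbert space. Thus Theorem 2 concerns exactly the Hilbert target spaces, while Corollary 2 allows others.

## 4. Application to Split Feasibility Problem

**Theorem 3.** *Let $E_1$, $C$, $f$, $A$, $\gamma$, and $\lambda$ be as in Theorem 2, with $D=E_1$. Let $E_2$ be smooth, reflexive, and strictly convex, and let $T_i$ be the metric projection onto a nonempty closed convex set $Q_i\subset E_2$. If*
$$\Gamma=\{u\in\mathrm{VI}(C,f):Au\in Q_1\cap\dots\cap Q_m\}\ne\emptyset,$$
*then the sequence $\{x_n\}$ generated by (1) converges strongly to a point of $\Gamma$.*

*Proof.* We have $F(T_i)=Q_i$, and $\|w-T_iw\|=\operatorname{dist}(w,Q_i)$ is continuous in $w$. Since $T_iw$ minimizes $\|w-\cdot\|^2$ over $Q_i$,
$$\langle T_iw-w_0,J_2(w-T_iw)\rangle\ge0\quad\text{for all }w_0\in Q_i.$$
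Adding $\|w-T_iw\|^2$ to both sides gives an inequality that implies (10). Corollary 2 now applies. $\square$

## 5. Example

We show that the bound $d_2\le1$ in Theorem 2 cannot be raised. Given $d>1$, put $q=d+1$ and let $E_2$ be $\mathbb R^2$ with the $\ell_q$ norm. For $q\ge2$, inequality (3) holds in this space with constant $q-1=d$ (see [15]). For $w\neq0$, the functional $J_2w$ is a positive multiple of $(|w_1|^{q-2}w_1,|w_2|^{q-2}w_2)$.

Let $a=(1,-2^{q-1})$ and $e=(2,1)$. Then $\langle a,J_2e\rangle=0$, whereas $\langle e,J_2a\rangle$ is a positive multiple of $2-2^{(q-1)^2}<0$. Hence $\|a+\varepsilon e\|<\|a\|$ for some $\varepsilon>0$. The linear map
$$Tw=\frac{\langle w,J_2a\rangle}{\|a\|^2}\,(a+\varepsilon e)$$
has norm less than $1$. It is therefore nonexpansive, with $F(T)=\{0\}$.

Take $E_1=C=D=\mathbb R$, $f=0$, $m=1$, $T_1=T$, and $As=sa$. Then $\Gamma=\{0\}$. Since $(I-T)As=-\varepsilon se$, we have
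$$A^*J_2(I-T)As=-\varepsilon s\langle a,J_2e\rangle=0\quad\text{for all }s\in\mathbb R.$$
Starting from $x_1=1$, with any step sizes, (1) gives $x_n=y_n=t_n=z_n=1$ and $C_n=\mathbb R$ for all $n$. The limit $1$ is not in $\Gamma$.
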